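# A Short Proof of the Regret Bound for Incremental Hierarchical Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the theorem of Cesa-Bianchi, Gentile, Tironi and Zaniboni that the H-loss regret of hierarchical regularized least squares vanishes exponentially fast. Bounds of this kind are usually derived from the concentration of an empirical eigenvalue. We give a proof that follows a single number instead, the reciprocal of $x^\top A^{-1}x$, where $x$ is the test instance and $A$ is the matrix inverted by the algorithm. The only tools are the Sherman–Morrison identity and Hoeffding's lemma. The resulting bound is stronger than the original one: it has explicit constants, it holds from the first example on, and it involves neither the dimension nor any polynomial factor in the sample size.

## 1 Introduction and basic definitions

We consider classification tasks in which the classes form a forest and each instance is labelled with a union of paths starting at the roots. For such tasks Cesa-Bianchi, Gentile, Tironi and Zaniboni [6] proposed the H-loss and stated an exponentially decreasing regret bound for an incremental least-squares algorithm [6, Theorem 3]. That theorem is the subject of this paper.

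No proof is printed in [6]. The closest earlier result is an exponential bound for the 0/1-loss in [4]. The journal paper [7] proves a different statement, a logarithmic bound on the cumulative regret for arbitrary instance sequences. The usual route to the exponential bounds (see, e.g., [2, 3, 4]) shows that a node receives enough examples, that the empirical correlation matrix of these examples has no small eigenvalue, and that on these two events the estimated margin is accurate. The matrix Chernoff inequality [11] merges the first two steps, but it rests on Lieb's concavity theorem and costs a factor of the dimension. A covering argument is more elementary, but adds a discretization of the sphere and a union bound.

Our proof dispenses with both events. The prediction on $x$ depends on the estimate in the direction $x$ only, so there is no need to control all directions at once. First, we bound the probability of a wrong sign, given the training instances, by an exponential in $-1/(x^\top A^{-1}x)$. Second, we show that each training example shrinks the expectation of this same exponential by a fixed factor.

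Several ingredients come from earlier work. The reduction of the H-loss regret to single nodes follows [7]. Controlling the bias and variance of the estimated margin by $x^\top A^{-1}x$ is an idea found in [5, 7]. Following a potential through rank-one updates is the method of [1, 10, 12], where the potential is a trace and the goal is an eigenvalue bound; a related trace argument is used for the Kalman filter in [8]. The step we have not found elsewhere is the use of the one-direction inequality (8) in place of an eigenvalue bound.

Instances are unit vectors in $\mathbb R^d$. A *taxonomy* $G$ is a forest on the nodes $1,\dots,N$. For a node $i$ we write $\mathrm{par}(i)$, $\mathrm{child}(i)$, $\mathrm{anc}(i)$ and $\mathrm{sub}(i)$ for its parent, its children, its proper ancestors and its subtree (which contains $i$). A *multilabel* is a vector $y\in\{0,1\}^N$, with the convention that $y_{\mathrm{par}(i)}=1$ when $i$ is a root. It *respects* $G$ if $y_i\le y_{\mathrm{par}(i)}$ for all $i$. The indicator of a predicate $\phi$ is written $\{\phi\}$.

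## 2 The H-loss

Fix costs $c_1,\dots,c_N>0$ and put $C_i=\sum_{j\in\mathrm{sub}(i)}c_j$. Given the true multilabel $y$, a prediction $\widehat y$ is *charged* at node $j$ if $\widehat y_j\ne y_j$ and $\widehat y_k=y_k$ for all $k\in\mathrm{anc}(j)$. The *H-loss* $\ell_H(\widehat y,y)$ is the sum of $c_j$ over the nodes at which $\widehat y$ is charged.

Each classifier below makes a decision $g_i\in\{0,1\}$ at every node, and then builds its multilabel from the roots downwards by the rule

$$\widehat y_i=\widehat y_{\mathrm{par}(i)}\,g_i. \tag{1}$$

The next lemma compares two such classifiers node by node.

**Lemma 1** *Let $\widehat y$ and $\overline y$ be obtained by rule (1) from decisions $g_i$ and $\overline g_i$, respectively. Then, for every multilabel $y$,*

$$\ell_H(\widehat y,y)-\ell_H(\overline y,y)\le\sum_{i=1}^N C_i\,y_{\mathrm{par}(i)}\,\{g_i\ne\overline g_i\}.$$

*Proof.* Let $j$ be a node at which $\widehat y$ is charged and $\overline y$ is not. The two predictions must differ somewhere on the path from the root to $j$. Let $i$ be the first node where they do. They agree at $\mathrm{par}(i)$, so (1) forces $\widehat y_{\mathrm{par}(i)}=1$ and $g_i\ne\overline g_i$. Since $\widehat y$ is correct on $\mathrm{anc}(j)$, we also have $y_{\mathrm{par}(i)}=1$. Hence $c_j$ is counted in the $i$-th term on the right. $\square$

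## 3 A probabilistic data model

We use the model of [4, 6]. The examples $(X_1,Y_1),(X_2,Y_2),\dots$ are independent copies of a pair $(X,Y)$, and $Y_{i,s}$ denotes the label of node $i$ in example $s$. The instance $X$ has an arbitrary distribution on the unit sphere. Every node carries an unknown unit vector $u_i$. Given $X=x$, the labels are drawn from the roots downwards with fresh randomness at each node. A node $i$ whose parent has label 0 receives label 0. Otherwise it receives label 1 with probability

$$p_i=\frac{1+u_i^\top x}{2}.$$

The regret bound involves two parameters per node:

$$\mu_i=\mathbb P\big(Y_{\mathrm{par}(i)}=1\big)=\mathbb E\prod_{j\in\mathrm{anc}(i)}\frac{1+u_j^\top X}{2},\qquad \lambda_i=\lambda_{\min}\Big(\mathbb E\big[XX^\top\mid Y_{\mathrm{par}(i)}=1\big]\Big).$$

Both lie in $[0,1]$. If $\mu_i=0$ we set $\lambda_i=0$.

### 3.1 The Bayes-optimal classifier for the H-loss

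For completeness we also prove the other theorem of [6], which is not needed for the regret bound. The dynamic program is the one in [6]. Running it over all multilabels makes the truncation lemma of that paper unnecessary.

Fix $x$ and define, from the leaves upwards,

$$V_i=\min\Big(c_ip_i,\;\;c_i(1-p_i)+p_i\sum_{k\in\mathrm{child}(i)}V_k\Big).$$

The classifier H-BAYES applies (1) with $g_i=1$ exactly when the second entry attains the minimum, that is, when $p_i\big(2-\sum_{k\in\mathrm{child}(i)}V_k/c_i\big)\ge1$.¹

**Theorem 2** *The output of H-BAYES minimizes $\mathbb E[\ell_H(\widehat y,Y)\mid X=x]$ over all $\widehat y\in\{0,1\}^N$.*

*Proof.* Let $h_i(\widehat y)$ be the expected H-loss on $\mathrm{sub}(i)$, regarded as a taxonomy of its own with root $i$. If $\widehat y_i=0$, then $h_i\ge c_ip_i$, with equality when $\widehat y$ vanishes on $\mathrm{sub}(i)$. If $\widehat y_i=1$, then $h_i=c_i(1-p_i)+p_i\sum_{k\in\mathrm{child}(i)}h_k$, and the terms $h_k$ depend on disjoint sets of coordinates. By induction, $\min h_i=V_i$, and the minimum is attained by running (1) with $i$ as the root. Summing over the roots of $G$ gives the claim. $\square$

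## 4 The algorithm

Theorem 3 of [6] concerns the version of H-RLS (Hierarchical Regularized Least Squares) in which node $i$ stores every example with $Y_{\mathrm{par}(i),s}=1$. We represent the examples it skips by zeros, so that the stored ones never have to be counted. Put

$$Z_{i,s}=Y_{\mathrm{par}(i),s}\,X_s,\qquad L_{i,s}=Y_{\mathrm{par}(i),s}\,(2Y_{i,s}-1). \tag{2}$$

At time $t$ the algorithm computes²

$$w_{i,t}=\Big(I+X_tX_t^\top+\sum_{s<t}Z_{i,s}Z_{i,s}^\top\Big)^{-1}\sum_{s<t}L_{i,s}Z_{i,s}.$$

It predicts the multilabel $\widehat y_t$ given by (1) with $g_i=\{w_{i,t}^\top X_t\ge0\}$. The reference prediction $\overline y_t$ is given by (1) with $\overline g_i=\{u_i^\top X_t\ge0\}$. The *regret* is

$$R_t=\mathbb E\,\ell_H(\widehat y_t,Y_t)-\mathbb E\,\ell_H(\overline y_t,Y_t).$$

## 5 Regret bounds for the H-loss

The statement to be proved, [6, Theorem 3], is as follows. Suppose that for each $i$ there is $\gamma_i>0$ with $|u_i^\top X|\ge\gamma_i$ almost surely. Then

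$$R_t\le\sum_{i=1}^N\mu_iC_i\Big[t\,e^{-\kappa_1\gamma_i^2\lambda_i\mu_it}+t^2e^{-\kappa_2\lambda_i^2\mu_it}\Big]\quad\text{for all }\; t>\max_i\max\Big(\frac{16}{\mu_i\lambda_i\gamma_i},\frac{192\,d}{\mu_i\lambda_i^2}\Big), \tag{3}$$

where $\kappa_1,\kappa_2$ are unspecified positive constants.

We use two elementary facts. The first is the Sherman–Morrison identity for a positive definite matrix $A$, which is checked by multiplying out:

$$(A+zz^\top)^{-1}=A^{-1}-\frac{A^{-1}zz^\top A^{-1}}{1+z^\top A^{-1}z}. \tag{4}$$

The second is Hoeffding's lemma [9]: a random variable $L\in[-1,1]$ satisfies

$$\mathbb E\,e^{\theta L}\le e^{\theta\,\mathbb EL+\theta^2/2}\qquad\text{for all }\theta\in\mathbb R. \tag{5}$$

Indeed, the second derivative of $\ln\mathbb E\,e^{\theta L}$ is the variance of $L$ under a tilted distribution, and so is at most 1.

The following lemma contains the whole analysis of a node.

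**Lemma 3** *Let $u,x$ be unit vectors, let $\Delta=u^\top x$, and let $\rho\in[0,1]$. Let $(Z_1,L_1),\dots,(Z_n,L_n)$, with $n\ge0$, be independent pairs such that*

$$\|Z_s\|\le1,\qquad|L_s|\le1,\qquad\mathbb E[L_s\mid Z_s]=u^\top Z_s,\qquad\mathbb E\,Z_sZ_s^\top\succeq\rho I.$$

*Put $A_0=I+xx^\top$, $A_s=A_{s-1}+Z_sZ_s^\top$ and $w=A_n^{-1}\sum_sL_sZ_s$. Then*

$$\mathbb P\big(\Delta\,w^\top x\le0\big)\le\sqrt e\;e^{-\Delta^2\rho(n+1)/5}.$$

*Proof.* Let $q_s=x^\top A_s^{-1}x>0$ and $\Phi_s=e^{-\Delta^2/(2q_s)}$.

*Averaging over the labels.* Condition on $Z_1,\dots,Z_n$, so that the $L_s$ are independent with means $u^\top Z_s$. The vector $a=(\Delta/q_n)A_n^{-1}x$ is then fixed, and it satisfies

$$\sum_sL_s\,a^\top Z_s=\frac{\Delta\,w^\top x}{q_n},\qquad a^\top A_na=a^\top A_nu=\frac{\Delta^2}{q_n}.$$

Markov's inequality, followed by (5) with $\theta=-a^\top Z_s$ for each $s$, gives

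$$\begin{aligned}
\mathbb P\big(\Delta\,w^\top x\le0\mid Z_1,\dots,Z_n\big)
&\le\mathbb E\Big[e^{-\sum_sL_s\,a^\top Z_s}\Bigm|Z_1,\dots,Z_n\Big]\\
&\le\exp\Big(-a^\top(A_n-A_0)u+\tfrac12a^\top(A_n-A_0)a\Big)\\
&=\Phi_n\exp\Big(a^\top A_0u-\tfrac12a^\top A_0a\Big).
\end{aligned}$$

Since $(a-u)^\top A_0(a-u)\ge0$, the last exponent is at most $\frac12u^\top A_0u=\frac12(1+\Delta^2)$. Therefore

$$\mathbb P\big(\Delta\,w^\top x\le0\big)\le e^{(1+\Delta^2)/2}\;\mathbb E\,\Phi_n. \tag{6}$$

*Averaging over the instances.* Fix $s\ge1$ and let $v=A_{s-1}^{-1}x$. By (4), together with $A_{s-1}\succeq I$ and $\|Z_s\|\le1$,

$$q_{s-1}-q_s=\frac{(v^\top Z_s)^2}{1+Z_s^\top A_{s-1}^{-1}Z_s}\ge\frac{(v^\top Z_s)^2}{2}. \tag{7}$$

In particular $q_s\le q_{s-1}=x^\top v\le\|v\|$. Dividing (7) by $q_sq_{s-1}\le\|v\|^2$ gives

$$\frac1{q_s}-\frac1{q_{s-1}}\ge\frac{\xi_s}{2},\qquad\text{where }\;\xi_s=\frac{(v^\top Z_s)^2}{\|v\|^2}\in[0,1]. \tag{8}$$

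For $r\in[0,1]$ we have $e^{-r/4}\le1/(1+r/4)\le1-r/5$. Hence

$$\Phi_s\le\Phi_{s-1}\,e^{-\Delta^2\xi_s/4}\le\Phi_{s-1}\big(1-\Delta^2\xi_s/5\big).$$

Both $v$ and $\Phi_{s-1}$ are determined by $Z_1,\dots,Z_{s-1}$, which are independent of $Z_s$. Thus $\mathbb E[\xi_s\mid Z_1,\dots,Z_{s-1}]\ge\rho$, and so $\mathbb E\,\Phi_s\le(1-\Delta^2\rho/5)\,\mathbb E\,\Phi_{s-1}$. Starting from $q_0=1/2$, we obtain $\mathbb E\,\Phi_n\le e^{-\Delta^2-\Delta^2\rho n/5}$. Substituting this in (6) and using $1/2\ge\rho/5$ proves the lemma. $\square$

**Theorem 4** *For every taxonomy, every instance distribution on the unit sphere, and every $t\ge1$,*

$$R_t\le\sqrt e\,\sum_{i=1}^NC_i\;\mathbb E\Big[Y_{\mathrm{par}(i)}\,e^{-(u_i^\top X)^2\lambda_i\mu_it/5}\Big]. \tag{9}$$

*If $|u_i^\top X|\ge\gamma_i>0$ almost surely for each $i$, then*

$$R_t\le\sqrt e\,\sum_{i=1}^N\mu_iC_i\,e^{-\gamma_i^2\lambda_i\mu_it/5}. \tag{10}$$

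*In particular, (3) holds with $\kappa_1=1/5$ and any $\kappa_2$.*

*Proof.* Fix a node $i$. The pairs (2) are independent over $s$, with $\|Z_{i,s}\|\le1$ and $|L_{i,s}|\le1$. The model gives $\mathbb E[L_{i,s}\mid X_s,Y_{\mathrm{par}(i),s}]=u_i^\top Z_{i,s}$, hence also $\mathbb E[L_{i,s}\mid Z_{i,s}]=u_i^\top Z_{i,s}$. The definitions of $\mu_i$ and $\lambda_i$ give $\mathbb E\,Z_{i,s}Z_{i,s}^\top\succeq\lambda_i\mu_iI$.

The example $(X_t,Y_t)$ is independent of the earlier ones. We may therefore condition on it and apply Lemma 3 with $u=u_i$, $x=X_t$, $n=t-1$ and $\rho=\lambda_i\mu_i$. Since $g_i\ne\overline g_i$ implies $(u_i^\top X_t)(w_{i,t}^\top X_t)\le0$, we get

$$\mathbb P\big(g_i\ne\overline g_i\mid X_t,Y_t\big)\le\sqrt e\;e^{-(u_i^\top X_t)^2\lambda_i\mu_it/5}.$$

Taking expectations in Lemma 1 now yields (9). Bound (10) follows because $\mathbb E\,Y_{\mathrm{par}(i)}=\mu_i$. Finally, $\mu_i,\lambda_i,\gamma_i\le1$, so every $t$ allowed in (3) satisfies $t>16>\sqrt e$. Thus (10) implies (3). $\square$

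## 6 Conclusions and open problems

We have derived the regret bound of [6] from one exponential moment and one scalar recursion. The proof also shows that the factor $t$, the second exponential term and the lower limit on $t$ can all be dropped from (3). The margin assumption serves only to evaluate the expectation in (9).

Like the original theorem, ours concerns the algorithm that stores all eligible examples. The experiments in [6] use a version that stores only examples of small margin. There the stored instances depend on past labels, so the first half of the proof of Lemma 3 does not apply, and we do not know whether an equally short argument exists. We have also not addressed the regret against H-BAYES, a question raised in [6].

## Footnotes

¹ The recursion displayed before equation (1) of [6] lacks the factor $p_i\widehat y_i$ in front of the sum over the children. That factor is present in equation (3) of [6], which is the form used here. It is needed: on a three-node path with unit costs and $(p_1,p_2,p_3)=(3/4,4/5,1/2)$, omitting it leads to expected loss $0.75$, while the optimum is $0.7$.

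² The regression targets of stored examples are $\pm1$. The text of [6] writes them as $y_{i,s}$, but it estimates $p_i$ by $(1+w_{i,t}^\top x)/2$, which presupposes the $\pm1$ coding. With targets in $\{0,1\}$, (3) would be false. For a single node with $X$ uniform on the two coordinate vectors of $\mathbb R^2$ and $u_1=-(1,1)/\sqrt2$, the algorithm would always predict 1, and its regret would be $c_1/\sqrt2$ for all $t$.

## References

[1] J. Batson, D.A. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*, 41:1704–1721, 2012.

[2] G. Cavallanti, N. Cesa-Bianchi, and C. Gentile. Learning noisy linear classifiers via adaptive and selective sampling. *Machine Learning*, 83:71–102, 2011.

[3] N. Cesa-Bianchi, A. Conconi, and C. Gentile. Learning probabilistic linear-threshold classifiers via selective sampling. In *Proc. 16th COLT*. Springer, 2003.

[4] N. Cesa-Bianchi, A. Conconi, and C. Gentile. Regret bounds for hierarchical classification with linear-threshold functions. In *Proc. 17th COLT*. Springer, 2004.

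[5] N. Cesa-Bianchi, C. Gentile, and F. Orabona. Robust bounds for classification via selective sampling. In *Proc. 26th ICML*, 2009.

[6] N. Cesa-Bianchi, C. Gentile, A. Tironi, and L. Zaniboni. Incremental algorithms for hierarchical classification. In *Advances in Neural Information Processing Systems 17*, pages 233–240, 2004.

[7] N. Cesa-Bianchi, C. Gentile, and L. Zaniboni. Incremental algorithms for hierarchical classification. *Journal of Machine Learning Research*, 7:31–54, 2006.

[8] L. Guo. Estimating time-varying parameters by the Kalman filter based algorithm: stability and convergence. *IEEE Transactions on Automatic Control*, 35:141–147, 1990.

[9] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[10] N. Srivastava and R. Vershynin. Covariance estimation for distributions with $2+\varepsilon$ moments. *Annals of Probability*, 41:3081–3111, 2013.

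[11] J.A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12:389–434, 2012.

[12] P. Yaskov. Lower bounds on the smallest eigenvalue of a sample covariance matrix. arXiv:1409.6188, 2014.
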